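# Adaptive and minimax optimal localization of gradual changes of unknown order

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately one can locate the start of a gradual change in the distribution of $T$ independent observations of arbitrary type. Nie and Nicolae (2021) obtain the rate $(\log T/T)^{1/\kappa}$ with a kernel CUSUM statistic, where $\kappa$ is the order of the change. We propose an estimator that extrapolates back to the change point without knowing $\kappa$. Under their assumptions, its error is $o(T^{-1/(\kappa-1)})$ at any prescribed confidence level. If the amplitude of the change has an unknown smoothness $\beta>0$, the same estimator attains $(\log\log T/T)^{(1+\beta)/(\kappa-1+2\beta)}$. If the amplitude is analytic, it attains $T^{-1/2}(\log T)^{\kappa-3}$. We prove that the last two rates are optimal, including their logarithmic factors.

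## 1 Introduction

Given time-ordered data $\{Y_{t,T}:t=1,\dots,T\}$, change point analysis asks (a) whether their distribution changes and (b) when the change begins. For a gradual change the second question is delicate, because the first observations after the change point look almost the same as those before it.

Nie and Nicolae (2021) address both questions for general data types. Their population CUSUM statistic vanishes up to the change point $\rho^*$ and then grows like $(u-\rho^*)^\kappa$. They estimate $\rho^*$ by thresholding its empirical version. For the population version of this estimator, they show that the optimal threshold gives an error of order $(\log T/T)^{1/\kappa}$ (their Theorems 4.8, B.1 and B.3). Localized tests react sooner, but the change becomes detectable only about $T^{-1/(\kappa-1)}$ after it begins.

To be more accurate, one has to look at later times, where the change is clearly visible, and extrapolate backwards. We show that this can be done optimally with no knowledge of the order, size, direction or smoothness of the change. Our contributions are the following.

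1. **A faster rate under the same assumptions.** The error is $o(T^{-1/(\kappa-1)})$ at any prescribed confidence level, and $o((\log T/T)^{1/(\kappa-1)})$ in expectation.
2. **Adaptation to all degrees of smoothness.** One estimator, computable in $O(T^2)$ time, covers every Hölder exponent and the analytic case.
3. **Matching lower bounds.** Not knowing $\kappa$ costs nothing in rate. Not knowing the smoothness divides the effective sample size by $\log\log T$ in probability and by $\log T$ in expectation.

For example, in the linear mixture model of Nie and Nicolae (their Equation (21), where $\kappa=4$), the rate improves from $(\log T/T)^{1/4}$ to $T^{-1/2}\log T$ at fixed confidence. The estimator is not told that this model holds.

## 2 Related Work

We express all rates in terms of $\kappa$. A mean that leaves its baseline like $(u-\rho^*)^\alpha$ has $\kappa=2\alpha+2$.

**Thresholding methods.** Vogt and Dette (2015) introduced the thresholded measure of time variation on which Nie and Nicolae (2021) build. For scalar regression, Mallik et al. (2013) reach $T^{-1/(\kappa-1)}$ with a bandwidth that depends on $\kappa$. The best rate in the recent work of Hušková et al. (2026) has the same exponent.

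**Kink estimation.** Faster rates are known for scalar signals when the order of the singularity is given. In Gaussian white noise, Goldenshluger et al. (2006) found the minimax exponent $(1+\beta)/(\kappa-1+2\beta)$, which also appears below. Goldenshluger et al. (2008) and Bengs and Holzmann (2019) adapt to the smoothness, again for a known order. These procedures use a linear probe designed for that order. Döring and Jensen (2015) estimate an unknown order, but in a parametric model. We are not aware of a previous estimator that attains the nonparametric rates with an unknown order, even for scalar data.

**Adaptation.** We use the method of Lepski (1990) in the interval form of Goldenshluger and Nemirovski (1997). Working with ratios of differences to handle an unknown power law is an idea from extreme value theory (Pickands, 1975). In that field, Carpentier and Kim (2015) proved an iterated-logarithm price for adaptive tail index estimation. Our adaptive lower bounds follow their many-alternatives argument and the two-point argument of Brown and Low (1996).

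## 3 Methodology

### 3.1 Problem statement

Let $k$ be a kernel with separable reproducing kernel Hilbert space $\mathcal H$ and measurable feature map $\phi$. Let $\mu(u)\in\mathcal H$ be the mean embedding at rescaled time $u\in[0,1]$. We suppose that $\mu=\mu_0$ on $[0,\rho^*]$, and wish to estimate $\rho^*\in(0,1)$. The population statistic of Nie and Nicolae is

$$\mathcal D(u)=\max_{0\le v\le u}\Big\|\int_0^v\mu-\frac vu\int_0^u\mu\Big\|^2 .$$

Its estimate $\widehat{\mathcal D}_T$ is obtained by replacing $\int_0^u\mu$ with $\hat S(u)=\int_0^u\phi(Y_{\lceil Tw\rceil,T})\,dw$. We work with the local counterpart

$$G(s)=\max_{0\le v\le s}\Big\|\int_{\rho^*+v}^{\rho^*+s}(\mu-\mu_0)\Big\|.$$

Section B.2 shows that

$$\big|\sqrt{\mathcal D(\rho^*+s)}-G(s)\big|\le \frac{s}{\rho^*+s}\,G(s). \tag{1}$$

### 3.2 One extrapolation step

For $a\le\rho^*<u$, we estimate $G(u-\rho^*)$ by

$$\hat G(a,u)=\max_{a\le v\le u}\Big\|\hat S(u)-\hat S(v)-\frac{u-v}{u-a}\big(\hat S(a)-\hat S(2a-u)\big)\Big\|. \tag{2}$$

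Near the change point, $\log G(s)$ is $(\kappa/2)\log s$ plus a nuisance function. We remove the nuisance with a high-order difference, and remove $\kappa$ by dividing two such differences. Quadratically spaced nodes keep the noise bounded as the order of the difference grows. For $n\ge1$ and $|i|\le n$, set

$$\pi_{n,i}=(-1)^i\binom{2n}{n+i}\Big/\binom{2n}{n},\qquad \psi_n(z)=-\sum_{|i|\le n}\pi_{n,i}\log(z+i^2),\qquad R_n(z)=\frac{\psi_n(z+1)}{\psi_n(z)}.$$

Given a center $c$, a mesh $h$ and an order $n$, let $u_{l,i}=c+(2+l+i^2)h$ for $l\in\{0,1\}$, and compute

$$N_l=-\sum_{|i|\le n}\pi_{n,i}\log\hat G(c-h,u_{l,i}),\qquad \hat z=\arg\min_{z\in[1,3]}|R_n(z)-N_1/N_0|. \tag{3}$$

We take $\hat z=2$ if a logarithm or the ratio is undefined. The step returns a location and a signal strength:

$$\mathrm{Ext}(c,h,n)=(\hat c,\hat g)=\big(c+(2-\hat z)h,\ \hat G(c-h,c+2h)\big).$$

If a required time point lies outside $[0,1]$, it returns $(c,0)$.

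### 3.3 Localization

The user chooses a confidence level $1-e^{-x}$ with $x\in[1,\log T]$. The user may also name a finite set $\mathcal B\subset[0,\infty)$, containing $0$, of smoothness values at which no price of adaptation is to be paid. The default is $\mathcal B=\{0\}$. The constant $K$, given in (7), depends only on $|\mathcal B|$. Write

$$h_j=2^{-j},\qquad \tau_j=\sqrt{h_jx/T},\qquad j_0=\lceil2\log_2\log T\rceil .$$

**Pilot.** Let $c_{j_0}$ be the first point $t/T$ with $\widehat{\mathcal D}_T(t/T)>T^{-1/2}$, or $1$ if there is none.

**Zooming in.** For $j=j_0,j_0+1,\dots$, compute $(c_{j+1},g_j^\circ)=\mathrm{Ext}(c_j,h_j,1)$. Record

$$\hat t_b=\min\{j\ge j_0:\ h_j^b\,g_j^\circ\le K\tau_j\},\qquad b\in\mathcal B, \tag{4}$$

and stop at $J=\hat t_0$. Then $\hat t_b\le J$ for all $b$. Since $g_j^\circ\le6h_j$, we have $J=O(\log T)$.

**Zooming out.** Let $n_j$ be the least integer $n\in[1,\lceil\log T\rceil]$ with $(7n^2h_j)^n\le1/T$, if one exists. Compute $(\hat c_j,\hat g_j)=\mathrm{Ext}(c_J,h_j,n_j)$ and

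$$I_j=[\hat c_j-d_j,\hat c_j+d_j],\qquad d_j=\frac{Kh_j}{\hat g_j}\sqrt{\frac{h_j\hat x_j}{T}}, \tag{5}$$

where $\hat x_j=x+\log\big(1+\operatorname{dist}(j,\{j_0\}\cup\{\hat t_b:b\in\mathcal B\})\big)$ and $1/0=\infty$.

Start from $[c_J-h_J,c_J+h_J]\cap[0,1]$ and intersect successively with $I_J,I_{J-1},\dots,I_1$. Stop before any step at which $n_j$ does not exist or the intersection would be empty. The estimator $\hat\rho$ is the midpoint of the final interval.

## 4 Theory

**Assumption 1.** The observations $Y_{1,T},\dots,Y_{T,T}$ are independent, and $k(y,y)\le1$.

**Assumption 2.** For some $B\ge1$, $\sup_u\|\mathbb E\hat S(u)-\int_0^u\mu\|\le B/T$.

**Assumption 3.** For some $\kappa>2$ and $m>0$, $\mathcal D(\rho^*+s)/s^\kappa\to m$ as $s\downarrow0$.

*Remark 4.1.* After normalizing the kernel, these conditions cover the setting of Nie and Nicolae. Assumption 2 follows from their Equations (29)–(32). It also holds whenever $\mathbb E\phi(Y_{t,T})=\mu(t/T)$ and $\mu$ has bounded variation. Assumption 3 is their Assumption 4. Their smoothness conditions make $\mu$ Lipschitz, which forces $\kappa\ge4$.

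To describe smoother changes, define the log-amplitude

$$\ell(s)=\log\frac{G(s)}{\sqrt m\,s^{\kappa/2}}.$$

By (1), Assumption 3 says exactly that $\ell(s)\to0$. Fix $\kappa,m,B$, together with $\eta\in(0,1/2]$ and $L>0$. We use three classes of models.

- $\mathcal M$: Assumptions 1 and 2 hold, $\rho^*\in[\eta,1-\eta]$, and $|\ell|\le1/3$ on $(0,\eta]$.
- $\mathcal M_\beta\subset\mathcal M$, for $\beta>0$: there are $a_i\in[-L,L]$ with $|\ell(s)-\sum_{0\le i<\beta}a_is^i|\le Ls^\beta$ on $(0,\eta]$.
- $\mathcal M_\infty\subset\mathcal M$: $\ell$ extends holomorphically to $\{s\in\mathbb C:|s|<\eta\}$, with $|\ell|\le1/3$ there.

*Remark 4.2.* Suppose that Assumptions 1 and 2 hold and that $\mu(\rho^*+s)=\mu_0+s^\alpha V(s)$, with $V$ continuous and $V(0)\ne0$. For small $s,s'$ we have $\langle V(s),V(s')\rangle>0$, so $G(s)=s^{\alpha+1}\|\int_0^1v^\alpha V(sv)\,dv\|$. For suitable constants, the model therefore lies in $\mathcal M_\beta$ if $V$ is $\beta$-Hölder near $0$, and in $\mathcal M_\infty$ if $V$ is analytic at $0$.

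### 4.1 Localization error

Write

$$r(\beta)=\frac{1+\beta}{\kappa-1+2\beta}.$$

For $\kappa>3$, this exponent increases strictly from $1/(\kappa-1)$ to $1/2$.

**Theorem 4.3.** *Let $\kappa>3$. For all sufficiently large $T$ and all $x\in[1,\log T]$, the following bounds hold with probability at least $1-e^{-x}$.*

*(a) Under Assumptions 1–3,*
$$|\hat\rho-\rho^*|\le\varepsilon_T\,(x/T)^{1/(\kappa-1)},$$
*where the deterministic sequence $\varepsilon_T\to0$ depends on the model but not on $x$.*

*(b) For every $\beta>0$ and every model in $\mathcal M_\beta$,*
$$|\hat\rho-\rho^*|\le C\Big(\frac{x+\log\log T}{T}\Big)^{r(\beta)}.$$
*If $\beta\in\mathcal B$, the term $\log\log T$ can be omitted.*

*(c) For every model in $\mathcal M_\infty$,*
$$|\hat\rho-\rho^*|\le C\sqrt{x/T}\,(\log T)^{\kappa-3}.$$

*In (b) and (c), $C$ and the required size of $T$ depend only on $\mathcal B$ and the parameters of the class. In the first bound of (b) they are uniform over $\beta$ in compact subsets of $(0,\infty)$.*

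Taking $x=\log T$ and using $|\hat\rho-\rho^*|\le1$ bounds the expected error, which is the loss studied by Nie and Nicolae.

**Corollary 4.1.** *Let $\kappa>3$ and $x=\log T$. Under Assumptions 1–3, $\mathbb E|\hat\rho-\rho^*|=o((\log T/T)^{1/(\kappa-1)})$. For every $\beta>0$, $\sup_{\mathcal M_\beta}\mathbb E|\hat\rho-\rho^*|=O((\log T/T)^{r(\beta)})$.*

*Remark 4.4.* The proof of (a) is uniform over any subfamily of $\mathcal M$ on which $\ell(s)\to0$ uniformly. For $2<\kappa\le3$, Lemma 4 below gives (a) with a constant in place of $\varepsilon_T$.

### 4.2 Optimality

**Theorem 4.5.** *Let $\kappa>3$, let $\phi$ be non-constant, and let $\eta$ be small enough in terms of $\kappa,m,\phi$. Fix $\beta>0$, $0<\beta_1<\beta_2$ and $\varepsilon>0$. There is $c_0>0$ such that, for all sufficiently large $T$, every estimator $\bar\rho$ satisfies the following.*

*(a) For all $x\in[2,\log T]$,*
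$$\sup_{\mathcal M_\beta}\mathbb P\big(|\bar\rho-\rho^*|\ge c_0(x/T)^{r(\beta)}\big)>e^{-x},\qquad \sup_{\mathcal M_\infty}\mathbb P\big(|\bar\rho-\rho^*|\ge c_0\sqrt{x/T}(\log T)^{\kappa-3}\big)>e^{-x}.$$

*(b)* $\displaystyle\sup_{\beta'\in[\beta_1,\beta_2]}\ \sup_{\mathcal M_{\beta'}}\mathbb P\big(|\bar\rho-\rho^*|\ge c_0(\log\log T/T)^{r(\beta')}\big)\ge1/2.$

*(c) If $\sup_{\mathcal M_{\beta_2}}\mathbb E|\bar\rho-\rho^*|\le T^{-r(\beta_1)-\varepsilon}$, then $\sup_{\mathcal M_{\beta_1}}\mathbb E|\bar\rho-\rho^*|\ge c_0(\log T/T)^{r(\beta_1)}$.*

*Remark 4.6.* These bounds also apply to estimators that know $\kappa$. By (a), $\hat\rho$ is minimax rate optimal on $\mathcal M_\infty$ and on each $\mathcal M_\beta$ with $\beta\in\mathcal B\setminus\{0\}$, including the dependence on the confidence level. By (b), the term $\log\log T$ cannot be reduced uniformly over any interval of smoothness values. By (c), the logarithm in the second bound of Corollary 4.1 is necessary for adaptation.

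## 5 Discussion

A gradual change of unknown order can be located at the same rate as one of known order. For analytic signals, Goldenshluger et al. (2006) obtain $T^{-1/2}(\log T)^{(\kappa-3)/2}$ when the smooth component extends analytically across the change point. Our amplitude acts on one side only, and Theorems 4.3 and 4.5 show that the logarithmic factor is then squared.

Our results concern rates. The constant $K$ supplied by the proof is very conservative, and we have not studied its practical calibration. We also make no optimality claim for $\kappa\le3$.

## A Summary of the Proposed Procedure

**Algorithm 1** Localization by extrapolation

1. **input**: kernel matrix, confidence parameter $x$, set $\mathcal B$.
2. **pilot**: threshold $\widehat{\mathcal D}_T$ to obtain $c_{j_0}$.
3. **zoom in**: iterate $\mathrm{Ext}(c_j,h_j,1)$, record the indices (4), and stop at $J=\hat t_0$.
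4. **zoom out**: intersect $[c_J-h_J,c_J+h_J]\cap[0,1]$ with the intervals (5), for $j=J,J-1,\dots$, for as long as possible.
5. **return** the midpoint $\hat\rho$.

**Computational complexity analysis.** The double cumulative sums of the kernel matrix and the pilot take $O(T^2)$ time. By convexity, the maximum in (2) is attained at a grid point or an endpoint, so each value of $\hat G$ takes $O(T)$ further time. There are $O(\log T)$ extrapolation steps. Each uses $O(\log T)$ such values and one monotone scalar inversion. The total is $O(T^2)$.

## B Technical Proofs

**Notations.** Write $\rho=\rho^*$ and $\gamma=\kappa/2$, and define the polynomial approximation error

$$\omega_n(H)=\inf_{\deg p<n}\ \sup_{0<s\le H}|\ell(s)-p(s)|.$$

In the upper bounds, the model is either a fixed one satisfying Assumptions 1–3, which lies in $\mathcal M$ for some $\eta$, or any member of $\mathcal M_\beta$ or $\mathcal M_\infty$. In each case $\omega_1(H)\to0$ as $H\to0$, uniformly over the class, and

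$$\sqrt{m/2}\,s^\gamma\le G(s)\le\sqrt{2m}\,s^\gamma,\qquad 0<s\le\eta. \tag{6}$$

Throughout, $T$ is sufficiently large, and $\kappa>2$ unless stated otherwise. The constant $C$ may change from line to line but does not depend on $T$ or $x$. With the universal constant $A\ge1$ of Lemma 1, set

$$C_0=130\sqrt{2+\log(24(|\mathcal B|+1))},\qquad C_1=96AC_0,\qquad K=16C_1. \tag{7}$$

For $b\in\mathcal B$, define the real number $t_b$ by $2^{-t_b(\kappa-1+2b)}=K^2x/(mT)$. Then $j_0+4<t_b\le t_0=O(\log T)$, and

$$\sqrt m\,h_j^{\gamma+b}=K\tau_j\,2^{(t_b-j)(\kappa-1+2b)/2}. \tag{8}$$

Let $\mathcal A=\{j_0\}\cup\{t_b:b\in\mathcal B\}$ and $H_j=7n_j^2h_j$, and set

$$x_j=x+\log(1+\operatorname{dist}(j,\mathcal A)),\qquad \sigma_j=\sqrt{\frac{h_jx_j}{T}},\qquad e_j=\frac{\sigma_j}{\sqrt m\,h_j^\gamma}=\sqrt{\frac{x_j}{mTh_j^{\kappa-1}}}.$$

Consecutive values of $x_j$ differ by a factor of at most $2$. Hence, for $1\le j\le t_0+9$,

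$$x\le x_j\le x+C\log\log T,\qquad (mT)^{-1/2}\le e_j\le e_{j+1}\le2^{\gamma}e_j. \tag{9}$$

Finally, for each fixed $\nu>0$, the definition of $n_j$ gives

$$h_j\le T^{-1/\nu}\ \Longrightarrow\ n_j\text{ exists and }n_j\le\lceil\nu\rceil+1. \tag{10}$$

### B.1 Technical Lemmas

**Lemma 1 (stability, uniformly in the order).** *There is a universal $A\ge1$ with the following property. Let $n\ge1$, $\gamma\ge1$ and $z\in[1,3]$. If $|N_l-\gamma\psi_n(z+l)|\le2\epsilon$ for $l=0,1$, then $\hat z$ in (3) satisfies $|\hat z-z|\le A\epsilon$.*

Let $Z(u)=\hat S(u)-\int_0^u\mu$ and $\xi(s)=\sup\{\|Z(u)-Z(\rho)\|:u\in[0,1],\ |u-\rho|\le s\}$.

**Lemma 2 (noise).** *There is an event $\Omega$ of probability at least $1-e^{-x}$ on which $\xi(1)\le T^{-1/4}/8$ and*
$$4\,\xi\big((6+i^2)h_j\big)\le C_0(1+i)^{3/2}\sigma_j\qquad\text{for all integers } i\ge0,\ 1\le j\le t_0+9.$$

**Lemma 3 (one step).** *Let $1\le j\le t_0+9$ and $7n^2h_j\le\eta$, and suppose that $n=1$ or $\kappa\ge3$. On $\Omega$, the following hold for every $c$ with $|c-\rho|\le h_j$, where $(\hat c,\hat g)=\mathrm{Ext}(c,h_j,n)$ and $g=G(c+2h_j-\rho)$.*

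*(i) $|\hat g-g|\le C_0\sigma_j$. If $j\le t_0$, then also $g\ge K\sigma_j/2$ and $\hat g\ge g/2$.*

*(ii) $|\hat c-\rho|\le h_j\min\{2,\ C_1\sigma_j/g+2An\,\omega_n(7n^2h_j)\}$.*

**Lemma 4 (zooming in).** *On $\Omega$, $|c_J-\rho|\le h_J$, and $t_b-4<\hat t_b<t_b+9$ for all $b\in\mathcal B$.*

**Lemma 5 (oracle inequality).** *Let $\kappa>3$ and $1\le j\le t_0-4$. Suppose that for every integer $j'\in[j,t_0+9]$,*
$$n_{j'}\text{ exists},\qquad H_{j'}\le\eta,\qquad n_{j'}\,\omega_{n_{j'}}(H_{j'})\le3^{-\gamma}e_{j'}. \tag{11}$$
*Then $|\hat\rho-\rho|\le12Kh_je_j$ on $\Omega$.*

**Lemma 6 (hard alternatives).** *In the setting of Theorem 4.5, there is a model $P_0$ with change point $1/2$ that belongs to all the classes and has the following property. For each $\theta>0$ there is $c_\theta>0$ such that, for all $X\in[1,\log T]$ and $\beta\in(0,\infty]$, some $Q\in\mathcal M_\beta$ has $\mathrm{KL}(Q\|P_0)\le\theta X$ and change point $1/2+\delta$, where*
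$$\delta=c_\theta(X/T)^{r(\beta)}\quad(\beta<\infty),\qquad \delta=c_\theta\sqrt{X/T}(\log T)^{\kappa-3}\quad(\beta=\infty).$$

### B.2 Derivation for Equation (1)

Let $F(v)=\int_0^v(\mu-\mu_0)$ and $u=\rho+s$. Then $\sqrt{\mathcal D(u)}=\max_{v\le u}\|F(v)-(v/u)F(u)\|$. Since $F=0$ on $[0,\rho]$, the maximum may be restricted to $v\in[\rho,u]$. For such $v$, the vector inside the norm differs from $F(v)-F(u)$ by $(1-v/u)F(u)$, whose norm is at most $(s/u)G(s)$. ∎

### B.3 Proof of Theorem 4.3

In each case we choose an index $j$ and apply Lemma 5.

**Part (a).** Fix an integer $q\ge4$ and let $j=\lfloor t_0\rfloor-q$. For $j'\ge j$ we have $h_{j'}\le T^{-1/\kappa}$, so the orders $n_{j'}$ are bounded by (10). Hence $H_{j'}\to0$ and $n_{j'}\omega_{n_{j'}}(H_{j'})\to0$, uniformly in $j'$ and $x$. By (8) and (9), $e_{j'}\ge K^{-1}2^{-(q+1)(\kappa-1)/2}$. Thus (11) holds for large $T$. Using (8) again,

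$$12Kh_je_j\le12\cdot2^{-q(\kappa-3)/2}\sqrt{1+\log(q+2)}\,\Big(\frac{K^2x}{mT}\Big)^{1/(\kappa-1)}.$$

Since $\kappa>3$ and $q$ is arbitrary, the claim follows.

**Part (b).** Set $\bar n=\lceil\kappa+2\beta\rceil+1$ and $\Lambda=2\cdot3^\gamma\bar nL(7\bar n^2)^\beta$. Let $j$ be the least positive integer with $\Lambda h_j^\beta\le e_j$.

This inequality fails at index $1$, because $e_1\to0$. It holds at index $\lfloor t_0\rfloor-4$, where its right side is bounded below and its left side tends to zero. Hence $2\le j\le t_0-4$. Minimality and (9) give $e_j\asymp h_j^\beta$, that is,

$$h_j^{\kappa-1+2\beta}\asymp x_j/T,\qquad h_je_j\asymp(x_j/T)^{r(\beta)}. \tag{12}$$

In particular $h_j\le T^{-1/(\kappa+2\beta)}$. By (10), $n_{j'}\le\bar n$ and $H_{j'}\le\eta$ for all $j'\ge j$.

Truncating the expansion of $\ell$ at degree $n-1$ gives $\omega_n(H)\le LH^\beta+2LH^n$ for $H\le\eta$. Also $H_{j'}^{n_{j'}}\le1/T$ by definition. Therefore

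$$n_{j'}\omega_{n_{j'}}(H_{j'})\le\tfrac12\,3^{-\gamma}\Lambda h_{j'}^\beta+2\bar nL/T\le3^{-\gamma}e_{j'},$$

where we used $\Lambda h_{j'}^\beta\le e_j\le e_{j'}$ and $e_{j'}\ge(mT)^{-1/2}$. Lemma 5, (12) and (9) give the first bound. All constants used are locally uniform in $\beta$.

If $\beta\in\mathcal B$, then (12) gives

$$2^{(t_\beta-j)(\kappa-1+2\beta)}\asymp x_j/x\in[1,\ 1+\log(1+|t_\beta-j|)].$$

This forces $|t_\beta-j|\le C$. Hence $x_j\le Cx$, which gives the second bound.

**Part (c).** Let $\bar n=\lceil\log T\rceil$, and let $j$ be the least integer with $7\bar n^2h_j\le\eta^4$. Then $h_j\asymp(\log T)^{-2}$ and $|j-j_0|\le C$. Thus $j\le t_0-4$ and $x_j\le Cx$.

Since $\eta^{4\bar n}\le1/T$, for every $j'\ge j$ the order $n_{j'}$ exists and $H_{j'}\le\eta^4$. For $H\le\eta^4$, Cauchy's estimates give

$$\omega_n(H)\le\tfrac13\sum_{i\ge n}(H/\eta)^i\le(H/\eta)^n\le H^{3n/4}.$$

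Hence $n_{j'}\omega_{n_{j'}}(H_{j'})\le\bar nT^{-3/4}$, and (11) follows from (9). Finally,

$$h_je_j=\sqrt{x_j/(mT)}\;h_j^{-(\kappa-3)/2}\le C\sqrt{x/T}\,(\log T)^{\kappa-3}.\qquad∎$$

### B.4 Proof of Theorem 4.5

For an alternative $Q$ from Lemma 6, let $E=\{|\bar\rho-1/2-\delta|<\delta/2\}$. The error is at least $\delta/2$ on $E$ under $P_0$, and on $E^c$ under $Q$. The data processing inequality gives

$$Q(E)\log\frac1{P_0(E)}\le\mathrm{KL}(Q\|P_0)+\log2. \tag{13}$$

**Part (a).** Take $\theta=1/4$ and $X=x$. If $P_0(E)>e^{-x}$, we are done. Otherwise (13) gives $Q(E)\le1/4+(\log2)/2<0.6$, so $Q(E^c)>e^{-x}$.

**Part (b).** Take $\theta=1/4$ and $X=\log\log T$. As the smoothness ranges over $[\beta_1,\beta_2]$, $\delta$ ranges over an interval whose endpoints differ by a factor of at least a fixed power of $T$. We can therefore choose $N\ge(\log T)/C$ alternatives whose successive values of $\delta$ differ by a factor of $3$. Their events $E$ are disjoint, so one of them has $P_0(E)\le1/N$. For that alternative, (13) gives $Q(E)\le1/4+o(1)$.

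**Part (c).** Take $\theta=\varepsilon/4$, $X=\log T$ and smoothness $\beta_1$. Since $P_0\in\mathcal M_{\beta_2}$, Markov's inequality gives $P_0(E)\le2T^{-r(\beta_1)-\varepsilon}/\delta\le T^{-\varepsilon}$. By (13), $Q(E)\le1/2$. The expected error under $Q$ is thus at least $\delta/4$. ∎

### B.5 Proof of Lemma 1

The rational function $(n!)^2/\prod_{i=0}^n(z+i^2)$ has residue $1$ at $0$. For $1\le i\le n$, its residue at $-i^2$ is $2(-1)^i(n!)^2/((n-i)!\,(n+i)!)=2\pi_{n,i}$. Therefore

$$-\psi_n'(z)=\frac1z\prod_{i=1}^n\frac{i^2}{z+i^2}=\frac{\mathbb Ee^{-zW_n}}z=\int_0^\infty e^{-zt}\,\mathbb P(W_n\le t)\,dt,$$

where $W_n$ is a sum of independent exponential variables with means $1/i^2$, $1\le i\le n$. The weights $\pi_{n,i}$ sum to zero, so $\psi_n(\infty)=0$. Integrating gives

$$\psi_n(z)=\int_0^\infty e^{-zt}\,\frac{\mathbb P(W_n\le t)}t\,dt. \tag{14}$$

We have $\mathbb P(W_n\le t)\le\mathbb P(W_1\le t)\le t$. Since $\mathbb EW_n<2$, we also have $\mathbb P(W_n\le4)\ge1/2$. For $z\in[1,4]$, the integrand in (14) is thus at least $c_*=e^{-20}/10$ on $[4,5]$, and $c_*\le\psi_n(z)\le1$.

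The second derivative $(\log\psi_n)''(z)$ is the variance of the density proportional to this integrand. It is therefore at least $c_*/12$. Consequently, on $[1,3]$ and for all $n$,

$$c_*\le R_n\le1,\qquad R_n'\ge\underline c:=c_*^2/12,\qquad \psi_n\ge\underline c.$$

If $4\epsilon\le\underline c$, then $N_0\ge\underline c/2$ and $|N_1/N_0-R_n(z)|\le4\epsilon/N_0\le8\epsilon/\underline c$. The value $R_n(\hat z)$ is the projection of $N_1/N_0$ onto $R_n([1,3])$, so $|\hat z-z|\le8\epsilon/\underline c^2$. If $4\epsilon>\underline c$, the same bound follows from $|\hat z-z|\le2$. Take $A=8/\underline c^2$. ∎

### B.6 Proof of Lemma 2

We use Theorem 3.5 of Pinelis (1994): a Hilbert space valued martingale $(M_t)_{t\le N}$ with $M_0=0$ and increments of norm at most $2$ satisfies $\mathbb P(\max_t\|M_t\|\ge\sqrt{8Ny})\le2e^{-y}$.

Let $Ts\ge4B^2$. The interval defining $\xi(s)$ is covered by at most $4Ts$ consecutive grid cells, and $\hat S-\mathbb E\hat S$ is affine on each cell. Let $M_t$ be the partial sums of the centered features in these cells. By Assumption 2, $\xi(s)\le(2\max_t\|M_t\|+2B)/T$. Hence

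$$\mathbb P\big(\xi(s)>13\sqrt{sy/T}\big)\le2e^{-y},\qquad y\ge1. \tag{15}$$

Because $\kappa>2$, $Th_j\to\infty$ uniformly over $j\le t_0+9$. Apply (15) with $s=(6+i^2)h_j$ and

$$y=x+2\log(1+\operatorname{dist}(j,\mathcal A))+2\log(1+i)+\log(24(|\mathcal B|+1)).$$

Since $\sum_j(1+|j-t|)^{-2}\le\pi^2/3$ for every real $t$, the failure probabilities sum to at most $\frac1{12}\cdot\frac{\pi^2}3\cdot\frac{\pi^2}6\,e^{-x}<e^{-x}/2$. The stated bounds follow from

$$6+i^2\le6(1+i)^2,\qquad y\le\big(2+\log(24(|\mathcal B|+1))\big)(1+i)x_j.$$

Finally, apply (15) with $s=1$ and $y=\sqrt T/104^2$. Its failure probability is at most $1/(2T)\le e^{-x}/2$. ∎

### B.7 Proof of Lemma 3

Write $h=h_j$ and $z=2+(c-\rho)/h\in[1,3]$. For $0\le i\le n$, put $s_{l,i}=u_{l,i}-\rho=h(z+l+i^2)$. Every time point used by $\hat G(c-h,u_{l,i})$ is within $(6+i^2)h\le\eta$ of $\rho$, and so lies in $[0,1]$.

Since $c-h\le\rho$, the vector in (2) equals $\int_v^u(\mu-\mu_0)$ plus two increments of $Z$ with coefficients in $[-1,1]$. Lemma 2 gives

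$$|\hat G(c-h,u_{l,i})-G(s_{l,i})|\le C_0(1+i)^{3/2}\sigma_j. \tag{16}$$

**Part (i).** The first claim is (16) with $l=i=0$. If $j\le t_0$, then $x_j\le2^{1+t_0-j}x$. By (6) and (8),

$$g\ge K\tau_j2^{(t_0-j)/2}/\sqrt2\ge K\sigma_j/2.$$

Since $K\ge4C_0$, this implies $\hat g\ge g/2$.

**Part (ii).** We have $|\hat c-\rho|=h|\hat z-z|\le2h$. If $g<32C_0\sigma_j$, then $C_1\sigma_j/g>2$ and we are done. Suppose that $g\ge32C_0\sigma_j$. By (6),

$$G(s_{l,i})\ge\tfrac12\,g\,(1+i^2/3)^\gamma\ge g(1+i)^3/16.$$

The last inequality is immediate for $i\le1$. For $\gamma\ge3/2$ it holds for all $i$, because $1+i^2/3\ge(1+i)^2/4$.

The relative error in (16) is thus at most $16C_0(1+i)^{-3/2}\sigma_j/g\le1/2$. Since $\sum_{i\ge0}(1+i)^{-3/2}<3$,

$$\sum_{i=0}^n\big|\log\hat G(c-h,u_{l,i})-\log G(s_{l,i})\big|\le96C_0\sigma_j/g.$$

Now $\log G(s_{l,i})=\log(\sqrt mh^\gamma)+\gamma\log(z+l+i^2)+\ell(s_{l,i})$. If $\deg p<n$, then $p(s_{l,i})$ is a polynomial in $i$ of degree less than $2n$. The weights $\pi_{n,i}$ form a difference of order $2n$, so they annihilate it. As $|\pi_{n,i}|\le1$,

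$$|N_l-\gamma\psi_n(z+l)|\le2\big\{96C_0\sigma_j/g+2n\,\omega_n(7n^2h)\big\}.$$

Lemma 1 completes the proof. ∎

### B.8 Proof of Lemma 4

**The pilot.** On $\Omega$ we have $\sup_u\|Z(u)\|\le2\xi(1)$, so $|\widehat{\mathcal D}_T^{1/2}-\mathcal D^{1/2}|\le T^{-1/4}/2$. The threshold is therefore not crossed on $[0,\rho]$. At a grid point $\rho+s$ with $s\in[h_{j_0}/2,h_{j_0}]$, (1) and (6) give $\mathcal D^{1/2}\ge(\log T)^{-\kappa}/C$, so the threshold is crossed there. Hence $|c_{j_0}-\rho|\le h_{j_0}$.

**The centers.** Let $J'=\min(J,\lceil t_0\rceil+8)$. We show by induction that $|c_j-\rho|\le h_j$ for $j_0\le j\le J'$. Suppose this holds at some $j<J'$, and let $g=G(c_j+2h_j-\rho)$.

If $j\le t_0$, Lemma 3(i) gives $g\ge K\sigma_j/2$. If $j>t_0$, then $x_j\le x+\log10\le4x$, so $\sigma_j\le2\tau_j$. As the procedure has not stopped,

$$g\ge g_j^\circ-C_0\sigma_j>K\tau_j-C_0\sigma_j\ge K\sigma_j/4.$$

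In both cases Lemma 3(ii) yields

$$|c_{j+1}-\rho|\le h_j\{1/4+2A\,\omega_1(7h_{j_0})\}\le h_{j+1}.$$

**Upper bound for $\hat t_b$.** Let $j=\lceil t_b\rceil+8$. If $J<j$, then $\hat t_b<j$. Otherwise $j\le J'$ and $\sigma_j\le2\tau_j$. By Lemma 3(i), (6) and (8),

$$h_j^bg_j^\circ\le\sqrt2\,3^\gamma2^{-4(\kappa-1)}K\tau_j+2C_0\tau_j\le\sqrt2\,(3/16)^\gamma K\tau_j+K\tau_j/2\le K\tau_j.$$

So $\hat t_b\le j<t_b+9$. Taking $b=0$ shows that $J'=J$, and hence that $|c_J-\rho|\le h_J$.

**Lower bound for $\hat t_b$.** For $j_0\le j\le\min(J,t_b-4)$, the same three facts give

$$h_j^bg_j^\circ\ge2^{-3/2}2^{2(\kappa-1)}K\tau_j>K\tau_j.$$

Since $\hat t_b\le J$, it follows that $\hat t_b>t_b-4$. ∎

### B.9 Proof of Lemma 5

By Lemma 4, $j<J<t_0+9$ and the initial interval contains $\rho$. Fix $j'\in[j,J]$. Lemma 4 also gives $|\hat x_{j'}-x_{j'}|\le\log10$, so these two numbers differ by a factor of at most $4$.

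Lemma 3 applies at $j'$ with center $c_J$. Let $g=G(c_J+2h_{j'}-\rho)$. We check that $\rho\in I_{j'}$.

- If $g<C_0\sigma_{j'}$, then $\hat g_{j'}\le2C_0\sigma_{j'}$. Hence $d_{j'}\ge Kh_{j'}/(4C_0)\ge2h_{j'}\ge|\hat c_{j'}-\rho|$.
- If $g\ge C_0\sigma_{j'}$, then $\hat g_{j'}\le2g$ and $d_{j'}\ge4C_1h_{j'}\sigma_{j'}/g$. By (6), $3^{-\gamma}e_{j'}\le\sqrt2\,\sigma_{j'}/g$. Lemma 3(ii) and (11) then give $|\hat c_{j'}-\rho|\le2C_1h_{j'}\sigma_{j'}/g\le d_{j'}$.

The intersection therefore continues at least through index $j$, and both $\rho$ and $\hat\rho$ lie in $I_j$. Since $j\le t_0$, Lemma 3(i) and (6) give $\hat g_j\ge\sqrt m\,h_j^\gamma/3$. Thus $|\hat\rho-\rho|\le2d_j\le12Kh_je_j$. ∎

### B.10 Proof of Lemma 6

**Construction.** Choose $y_0,y_1$ with $\Delta=\|\phi(y_1)-\phi(y_0)\|>0$. Put $\alpha=\gamma-1>1/2$, $p=\lceil\alpha\rceil$ and $A_0=\gamma\sqrt m/\Delta$. We require $\eta\le1/4$ and $A_0(2\eta)^\alpha\le1/4$. Define the entire functions

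$$\chi(t)=\big(\sin\sqrt t/\sqrt t\big)^{2p},\qquad \zeta(t)=(1-\chi(t))/t.$$

On $[0,\infty)$ we have $0\le\chi(t)\le\min(1,t^{-p})$, and both $\chi'$ and $\zeta$ are bounded. On $\mathbb C$ we have $|\zeta(t)|\le Ce^{2p\sqrt{|t|}}$.

Take $h\in[1/T,1]$ and $\delta=\epsilon h$, with $\epsilon\in[0,\eta]$ small. Let the observations be independent with values in $\{y_0,y_1\}$ and $\mathbb P(Y_{t,T}=y_1)=1/2+f(t/T)$, where

$$f(1/2+v)=\min\Big\{\tfrac14,\ A_0\big[v-\delta\chi\big((v-\delta)_+/h\big)\big]_+^\alpha\Big\}.$$

Call this model $Q$. Let $P_0$ and $f_0$ correspond to $\delta=0$.

The change point of $Q$ is $1/2+\delta$. For small $\epsilon$ the function $f$ is nondecreasing, so Assumption 2 holds with $B=1$. For $0<s\le\eta$ we have $f(1/2+\delta+s)=A_0s^\alpha(1+\epsilon\zeta(s/h))^\alpha$. Thus

$$\ell(s)=\Phi(s/h),\qquad \Phi(t)=\log\Big(\gamma\int_0^1v^\alpha\big(1+\epsilon\zeta(vt)\big)^\alpha dv\Big). \tag{17}$$

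In particular $|\Phi|\le C\epsilon$ on $[0,\infty)$, so $Q\in\mathcal M$ for small $\epsilon$. Under $P_0$ we have $\ell=0$, so $P_0$ lies in every class.

**Divergence.** For $v>0$, the shift $d=\delta\chi((v-\delta)_+/h)$ is at most $\delta\min\{1,(2h/v)^p\}$. Moreover $v^\alpha-(v-d)_+^\alpha\le\max(1,\alpha)\,d\,v^{\alpha-1}$. All success probabilities lie in $[1/2,3/4]$, so

$$\mathrm{KL}(Q\|P_0)\le\frac{16}3\sum_{t=1}^T(f_0-f)^2(t/T)\le C\delta^2\sum_{v}v^{2\alpha-2}\min\{1,(2h/v)^{2p}\}\le CT\delta^2h^{\kappa-3}. \tag{18}$$

Here $v$ runs over the positive multiples of $1/(2T)$. The last step uses $2\alpha-2>-1$, $2\alpha-2-2p\le-2$ and $Th\ge1$.

**Finite $\beta$.** Take $h=(X/T)^{1/(\kappa-1+2\beta)}$ and $\epsilon=c_\theta h^\beta$. Then $\delta$ has the stated value, and (18) is at most $Cc_\theta^2X$.

For small $c_\theta$, (17) shows that $\Phi$ is holomorphic and bounded by $C\epsilon$ on $|t|\le2$. Its Taylor coefficients therefore satisfy $|\Phi_i|\le C\epsilon2^{-i}$. It follows that

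$$\Big|\Phi(t)-\sum_{0\le i<\beta}\Phi_it^i\Big|\le C\epsilon t^\beta,\qquad t\ge0.$$

For $t\le1$ this is a bound on the tail of the series. For $t\ge1$ we bound $\Phi$ and the polynomial separately. The constant does not depend on $\beta$.

Hence $\ell$ has an expansion with coefficients $|\Phi_i|h^{-i}\le Cc_\theta$ and remainder at most $Cc_\theta s^\beta$. For small $c_\theta$, we get $Q\in\mathcal M_\beta$ and $\mathrm{KL}(Q\|P_0)\le\theta X$.

**Analytic case.** Take $h=(8p/\log T)^2$ and the stated $\delta$. Again (18) is at most $Cc_\theta^2X$. For complex $|s|\le1$,

$$\epsilon|\zeta(s/h)|\le C\,(\delta/h)\,T^{1/4}\to0.$$

By (17), $\ell$ extends holomorphically to the unit disc and tends to zero uniformly there. Hence $Q\in\mathcal M_\infty$ for large $T$. ∎
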